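# An Exponential Gap Between a Differentiable Exact Penalty and Its Gauss–Newton System

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreani, Fukuda and Silva attach two objects to a nonlinear program: a differentiable exact penalty $w_c$, and a Gauss–Newton system $W_c(x)=0$ obtained by deleting the second-order terms from $\nabla w_c(x)=0$. We ask whether they become exact at comparable values of $c$, and show that they need not. For convex programs with regular solutions, the system is exact whenever the penalty is. For convex programs with a bounded feasible set, a Slater point and independent equality constraints, the system is exact at a polynomially bounded $c$, with high probability, after a random perturbation of the linear term and the right-hand sides. In the same model, the penalty can require an exponential $c$. On an explicit linear program in $n$ variables, with $n$ large, the penalty has no global minimizer at a solution for any $c\le2^n$, whichever linear multipliers estimate is used. On a random continuous knapsack problem, its threshold is $2^n$ up to polynomial factors. Deciding whether it is exact at a given $c$ is coNP-hard.

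**Keywords** Exact penalty · Multipliers estimate · Penalty parameter · Smoothed analysis

## 1 Introduction

A differentiable exact penalty is built by inserting a multipliers estimate into an augmented Lagrangian. Its gradient contains the derivative of the estimate. Andreani, Fukuda and Silva [1], following André and Silva [2], discard this term and apply a semismooth Newton method to the remaining system $W_c(x)=0$. They keep the penalty $w_c$ as a merit function and use one parameter $c$ for both objects, adjusted by a test on $W_c$. Their exactness results for $W_c$ and $w_c$ are parallel, and hold for all sufficiently large $c$.

In this work, we ask whether "sufficiently large" means the same thing for the two objects. We prove the following.

1. For convex programs with regular solutions, $W_c$ is exact whenever $w_c$ is (Proposition 3.1).
2. For randomly perturbed convex programs with a bounded feasible set, a Slater point and independent equality constraints, $W_c$ is exact with high probability at a polynomial value of $c$. The polynomial involves the dimensions, first-order bounds on the data, the inverse Slater margin and a bound on the densities (Theorem 4.1).
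3. On an explicit family of linear programs covered by item 2, with $n$ large, $w_c$ is not even weakly exact for $c\le2^n$. This holds for every estimate that is linear in $\nabla f$ and recovers the multipliers at regular KKT points (Theorem 5.1).
4. On a Gaussian perturbation of a continuous knapsack problem, $w_c$ has with high probability at least $2^n/(cn^3)$ spurious local minimizers when $1\le c\le 2^n/n^3$. It is exact beyond $2^nn^{O(1)}$, while the test of [1] stops increasing $c$ at $n^{O(1)}$ (Theorem 7.1).

The reason for the gap is that $W_c$ only depends on how well conditioned the constraints are near the solutions. The penalty is also affected by distant vertices, and there may be exponentially many of them.

Section 2 fixes the notation and reviews earlier work. Sections 3 and 4 treat the system, and Sects. 5 and 6 treat the global and local minimizers of the penalty. In Sect. 7, we turn to the choice of the parameter.

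## 2 Preliminaries

We consider the problem
$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\tag{NLP}$$
with $\mathcal C^2$ functions $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$. It is *convex* if $f$ and the $g_i$ are convex and $h$ is affine. Let $\ell:=m+p$, $\varphi:=(g,h)$, $\nu:=(\lambda,\mu)$, $D(x):=\operatorname{diag}\varphi(x)$ and
$$L(x,\nu):=f(x)+\langle\nu,\varphi(x)\rangle,\qquad V(x):=\max\{0,\ \max_ig_i(x),\ \max_i|h_i(x)|\}.$$
We write $s_\pm:=\max\{\pm s,0\}$, and $\|\cdot\|$ is the Euclidean norm.

Fix $\zeta>0$. The estimate $\nu(x)=(\lambda(x),\mu(x))$ of [1] minimizes
$$\Phi_x(\nu):=\|\nabla_xL(x,\nu)\|^2+\zeta^2\|D(x)\nu\|^2.\tag{1}$$
The Hessian of $\Phi_x$ is $2N(x)$, where $N(x):=J\varphi(x)J\varphi(x)^T+\zeta^2D(x)^2$. Let $\sigma(x)^2$ be the least eigenvalue of $N(x)$, with $\sigma(x)\ge0$. A point is *regular* if the gradients of the constraints vanishing there are linearly independent, which is equivalent to $\sigma(x)>0$. At other points, $\nu(x)$ may be any minimizer of (1).

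For $p=0$, this is the estimate of Glad and Polak [3]. Lucidi's estimate [4] adds to (1) the term $\zeta_2^2\alpha(x)\|\lambda\|^2$, where $\alpha(x):=\sum_i g_i(x)_+^{q_1}$ and $q_1\ge2$.

With $P_c(s,t):=[(s+ct)_+^2-s^2]/(2c)$, the augmented Lagrangian is
$$L_c(x,\nu):=f(x)+\sum_iP_c(\lambda_i,g_i(x))+\langle\mu,h(x)\rangle+\frac c2\|h(x)\|^2.$$
Define $a_c(x):=(\max\{g(x),-\lambda(x)/c\},\,h(x))$ and $\hat\nu=(\hat\lambda,\hat\mu):=\nu(x)+c\,a_c(x)$, so that $\hat\lambda=(\lambda(x)+cg(x))_+$. The penalty, the Gauss–Newton map and the test function of [1] are
$$w_c(x):=L_c(x,\nu(x)),\qquad W_c(x):=\nabla_xL(x,\hat\nu),\qquad t_c(x):=-\|W_c(x)\|^2+c^{-\gamma}\|a_c(x)\|^2,$$
with $\gamma>0$. At regular points,
$$\nabla w_c(x)=W_c(x)+J\nu(x)^Ta_c(x).\tag{2}$$
At a regular KKT point, $\nu(x)$ is the multiplier, $W_c(x)=0$ and $w_c(x)=f(x)$. Conversely, $W_c(x)=0$ and $a_c(x)=0$ imply that $x$ is a KKT point [1, Sects. 3–5].

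**Definition 2.1** Let $c>0$ be given. The map $W_c$ is *exact* if its zeros are precisely the KKT points. The penalty $w_c$ is *weakly exact* if its global minimizers are precisely the global solutions. It is *exact* if, in addition, its local minimizers are local solutions. A local minimizer of $w_c$ is *spurious* if it is not a KKT point.

Penalties of this kind go back to Fletcher [5], Glad and Polak [3] and Di Pillo and Grippo [6]. Most exactness results assert only that a threshold exists; see [7] for a general treatment. Estrin, Friedlander, Orban and Saunders [8] give explicit thresholds at a given stationary point, for a variant of Fletcher's function that keeps the bounds as constraints. For equality constraints, Goyens, Eftekhari and Boumal [9] bound the threshold using the derivative of the estimate near the feasible set. We know of no earlier lower bound that is exponential in the dimension, and of no comparison between the thresholds of $W_c$ and $w_c$.

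Several of our tools are borrowed. Section 4 is a quantitative form of the generic regularity of Spingarn and Rockafellar [10]. It is related to the smoothed analysis of optimal bases by Spielman and Teng [11], and it uses the isolation technique of [12, 13]. The polytope in Sect. 5 is built recursively, in the spirit of Klee and Minty [14]. The link between degenerate vertices and subset sums appears in [15], and the second moment method was applied to random partitions in [16].

## 3 Exactness Results for the Gauss–Newton System

We begin with the comparison that holds at every value of the parameter.

**Proposition 3.1** *Suppose that* (NLP) *is convex, that it has solutions, and that all of them are regular. If $w_c$ is weakly exact, then $W_c$ is exact.*

*Proof* Every solution $x^*$ is a regular KKT point, hence a zero of $W_c$. Now let $W_c(x)=0$. Then $x$ minimizes the convex function $L_c(\cdot,\nu(x))$. Since $P_c(s,t)\le0$ for $t\le0$,
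$$w_c(x)\le L_c(x^*,\nu(x))\le f(x^*)=w_c(x^*)=\min w_c.$$
By weak exactness, $x$ is a solution. □

To bound the threshold of $W_c$, we use the least squares property of the estimate. The argument $x$ is omitted when it is clear.

**Lemma 3.1** *For all $x$ and $c>0$, we have $\zeta\|D\nu(x)\|\le\|\nabla f\|$, $\hat\nu_j\varphi_j=\hat\nu_j[a_c]_j$ for all $j$, and*
$$c^2\langle Na_c,a_c\rangle\le\|W_c\|^2+\zeta^2\|D\hat\nu\|^2.\tag{3}$$

*Proof* The first claim follows from $\Phi_x(\nu(x))\le\Phi_x(0)$. The second holds because $\hat\lambda_j>0$ implies $[a_c]_j=g_j$. Finally, the right-hand side of (3) is $\Phi_x(\hat\nu)=\Phi_x(\nu(x))+c^2\langle Na_c,a_c\rangle$. □

**Assumption 3.1** The problem is convex. The constants $M\ge\max\{1,\zeta\}$, $R\ge\max\{1,\sqrt\ell/\zeta\}$ and $\rho\in(0,1]$ satisfy:

(a) For each $y\in\mathbb R^p$ with $\|y\|_\infty\le\rho$, there is $z$ with $h(z)=y$ and $g_i(z)\le-\rho$ for all $i$.

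(b) If $V(z)\le\rho$, then $\|z\|\le R$.

(c) The gradients of $f$ and of each $\varphi_j$ have norm at most $M$ when $\|z\|\le2R$.

Such constants exist for every convex program with a bounded feasible set, a Slater point and independent equality constraints. We set $\Lambda:=6MR/\rho$.

**Lemma 3.2** *Under Assumption 3.1, for all $x$ and $c>0$,*
$$cV(x)^2+\rho\|\hat\nu\|_1\le(\|W_c(x)\|+M)\cdot\begin{cases}3R,&\text{if }V(x)\le\rho,\\ 5RV(x)/\rho,&\text{otherwise.}\end{cases}\tag{4}$$

*Proof* Take $z$ from (a) with $y=-\rho\operatorname{sign}\hat\mu$. Then $\|z\|\le R$, and convexity gives
$$\langle W_c,x-z\rangle\ge\langle\nabla f(x),x-z\rangle+\langle\hat\nu,\varphi(x)\rangle+\rho\|\hat\nu\|_1.$$
If $g_j\le0$, then $0\le\hat\lambda_j\le|\lambda_j|$, and so $\hat\lambda_jg_j\ge-|\lambda_jg_j|$. For any other constraint, $\hat\nu_j\varphi_j\ge c\varphi_j^2-|\nu_j\varphi_j|$. By Lemma 3.1,
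$$\langle\hat\nu,\varphi(x)\rangle\ge cV(x)^2-\sqrt\ell\,\|D\nu(x)\|\ge cV(x)^2-R\|\nabla f(x)\|.$$
Let $z':=z+Re$, where $e$ is a unit vector with $\langle\nabla f(x),e\rangle=\|\nabla f(x)\|$. The monotonicity of $\nabla f$ yields
$$\langle\nabla f(x),x-z\rangle\ge R\|\nabla f(x)\|+\langle\nabla f(z'),x-z'\rangle\ge R\|\nabla f(x)\|-M(\|x\|+2R).$$
Hence the left-hand side of (4) is at most $(\|W_c\|+M)(\|x\|+2R)$.

If $V(x)\le\rho$, then $\|x\|\le R$. Otherwise, apply (b) to $z_0+\rho(x-z_0)/V(x)$, with $z_0$ feasible. This gives $\|x\|\le R+2RV(x)/\rho$, and (4) follows. □

The next definition measures regularity only near the solutions.

**Definition 3.1** Let $0<\eta\le\rho/2$. A point $x$ is *$\eta$-KKT* if $V(x)\le\eta$ and there is $\nu'=(\lambda',\mu')$ such that
$$\lambda'\ge0,\qquad\|\nu'\|_1\le\Lambda,\qquad\|\nabla_xL(x,\nu')\|\le\eta,\qquad|\varphi_j(x)|\le\eta\ \text{ whenever }\nu_j'\ne0.$$
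The problem is *$\eta$-nondegenerate* if $\sigma(x)>\zeta\eta^2$ at every $\eta$-KKT point.

**Theorem 3.1** *Let Assumption 3.1 hold, and let the problem be $\eta$-nondegenerate. If $c\ge2\Lambda/\eta^2$, then $W_c$ is exact, and*
$$\|W_c(x)\|\le\eta\quad\Longrightarrow\quad c\,\zeta\eta^2\|a_c(x)\|\le2\|W_c(x)\|.\tag{5}$$

*Proof* Let $\|W_c(x)\|\le\eta$. If $V(x)>\rho$, then (4) gives $c<10MR/\rho^2$, which is false. So $V(x)\le\rho$, and (4) gives $\|\hat\nu\|_1\le\Lambda$.

Consider the constraints that are violated or have $\hat\nu_j\ne0$. Let $s$ be the largest $|\varphi_j|$ among them, with $s=0$ if there are none. For these constraints $|[a_c]_j|\ge|\varphi_j|$, so $\langle Na_c,a_c\rangle\ge\zeta^2s^4$. Thus (3) implies $c\zeta s^2\le\eta+\zeta\Lambda s$. Since $\zeta\Lambda\ge1$, we obtain
$$s^2\le\frac\Lambda c(\eta+s)\le\frac\eta2(\eta+s),$$
and therefore $s\le\eta$. This shows that $x$ is $\eta$-KKT, so $\sigma(x)>\zeta\eta^2$.

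By Lemma 3.1, $\|D\hat\nu\|\le\Lambda\|a_c\|$. Using (3) again,
$$\zeta^2(c^2\eta^4-\Lambda^2)\|a_c\|^2\le\|W_c\|^2,$$
which proves (5). In particular, every zero of $W_c$ has $a_c=0$ and is a KKT point.

Conversely, let $(x^*,\nu^*)$ be a KKT pair, and take $z$ from (a) with $y=-\rho\operatorname{sign}\mu^*$. Then $f(x^*)\le L(z,\nu^*)\le f(z)-\rho\|\nu^*\|_1$, so $\|\nu^*\|_1\le2MR/\rho$. Hence $x^*$ is $\eta$-KKT. It is therefore regular, and $W_c(x^*)=0$. □

If all solutions are regular, compactness shows that the problem is $\eta$-nondegenerate for small $\eta$. So, under Assumption 3.1, one can drop both the boundedness of the zeros and their regularity, which are assumed in [1, Corollary 4.1]. Note also that no second derivative enters the threshold.

## 4 Perturbing the Problem

We now show that $\eta$ is only polynomially small for most data. Let
$$f(x)=f^0(x)+\langle q,x\rangle,\qquad\varphi(x)=\varphi^0(x)-b,$$
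where $f^0$ and $\varphi^0$ are fixed. The $n+\ell$ entries of $(q,b)$ are independent, with densities bounded by $\kappa\ge1$.

**Lemma 4.1** *Let $Y$ be a compact subset of the ball $\|z\|\le R$, and let $S$ be the set of $\varepsilon$-minimizers of $f$ on $Y$. Then $\mathbb E_q\operatorname{diam}S\le4n\sqrt{\kappa R\varepsilon}$.*

*Proof* We may assume that $Y\neq\emptyset$. Fix all entries of $q$ except $q_i$. The optimal value $\phi(q_i)$ is concave and $R$-Lipschitz. For $z,z'\in S$ and $s>0$,
$$\phi(q_i+s)\le\phi(q_i)+\varepsilon+sz_i,\qquad\phi(q_i-s)\le\phi(q_i)+\varepsilon-sz_i'.$$
Hence
$$s(z_i'-z_i)\le2\varepsilon+[2\phi(q_i)-\phi(q_i+s)-\phi(q_i-s)].$$
The bracket is nonnegative, and its integral over $q_i\in\mathbb R$ is $s^2(\phi'(-\infty)-\phi'(+\infty))\le2Rs^2$. So the expected width of $S$ in coordinate $i$ is at most $2\varepsilon/s+2\kappa Rs$. Take $s=\sqrt{\varepsilon/(\kappa R)}$ and sum over $i$. □

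**Theorem 4.1** *Fix $M$, $R$ and $\rho$, and let $K:=18\,n\ell^{5/4}(\kappa M)^{3/2}R\Lambda^{1/2}$. The probability that Assumption 3.1 holds and the problem is not $\eta$-nondegenerate is at most $K\sqrt\eta$.*

*Consequently, for $\vartheta\in(0,1)$, outside an event of probability $\vartheta$, Assumption 3.1 implies that $W_c$ is exact for all $c\ge2\Lambda(K/\vartheta)^4$.*

*Proof* Let $x$ be $\eta$-KKT with multiplier $\nu'$, and suppose that $\sigma(x)\le\zeta\eta^2$. We first show that some nearly active constraint is not needed at $x$.

There is a unit vector $d$ with $\|J\varphi^Td\|\le\zeta\eta^2$ and $\|Dd\|\le\eta^2$. Obtain $e$ from $d$ by setting to zero the entries for which $|\varphi_j(x)|>\eta$. Then $\|d-e\|\le\eta\le1/2$, so
$$\|e\|\ge1/2,\qquad\|J\varphi^Te\|\le2M\sqrt\ell\,\eta.$$
Among the indices with $e_j\ne0$, choose $j$ minimizing $|\nu_j'/e_j|$. Put $s:=\nu_j'/e_j$ and $\nu'':=\nu'-se$. Since $|se_i|\le|\nu_i'|$ for all $i$, we have $|s|\le2\Lambda$ and
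$$\lambda''\ge0,\qquad\nu_j''=0,\qquad\|\nu''\|_1\le2\Lambda,\qquad\|\nabla_xL(x,\nu'')\|\le5\Lambda M\sqrt\ell\,\eta.$$
Moreover, $|\varphi_i(x)|\le\eta$ on the support of $\nu''$ and for $i=j$.

Let $Y_j$ consist of the points with $\|z\|\le R$ that violate each constraint other than the $j$-th by at most $\eta$. Then $x\in Y_j$. For $z\in Y_j$, the convexity of $L(\cdot,\nu'')$ gives
$$f(z)\ge L(z,\nu'')-2\Lambda\eta\ge L(x,\nu'')-2R\|\nabla_xL(x,\nu'')\|-2\Lambda\eta\ge f(x)-\varepsilon,$$
where $\varepsilon:=16\Lambda MR\sqrt\ell\,\eta$. So $x$ belongs to the set $S_j$ of $\varepsilon$-minimizers of $f$ on $Y_j$, and $b_j$ is within $\eta$ of $\varphi_j^0(S_j)$.

For each fixed $j$, the set $S_j$ does not depend on $b_j$. Given the other random entries, the last condition confines $b_j$ to an interval of length $2\eta+M\operatorname{diam}S_j$. By Lemma 4.1 and a union bound, the probability is at most
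$$\ell\kappa\big(2\eta+4nM\sqrt{\kappa R\varepsilon}\big)\le K\sqrt\eta.$$
For the last statement, apply Theorem 3.1 with $\eta=(\vartheta/K)^2\le\rho/2$. □

## 5 Global Minimizers of the Penalty

From now on, the problems are linear programs with $p=0$. The letter $C$ denotes positive constants that depend only on $\zeta$ and $\zeta_2$ and may change from line to line.

**Definition 5.1** A multipliers estimate is *linear* if $\lambda(x)=B(x)\nabla f(x)$, where $B(x)$ depends only on the constraints, and if it returns the multiplier at every regular KKT point, for every objective.

The estimates of [1, 3, 4] are linear. Any linear estimate defines a penalty $w_c(x)=L_c(x,\lambda(x))$, and all these penalties agree at regular vertices.

**Lemma 5.1** *Let $x$ be feasible and regular, and let $\nabla f(x)+Jg(x)^Ty=0$, with $y$ supported on the active constraints. For every linear estimate,*
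$$w_c(x)=f(x)-\frac{\|y_-\|^2}{2c}.$$

*Proof* If $g_i$ is active, then $x$ is a KKT point for the objective $-\langle\nabla g_i(x),\cdot\rangle$. So $-B(x)\nabla g_i(x)$ is the $i$-th unit vector. By linearity, $\lambda(x)=y$. Finally, $P_c(s,0)=-s_-^2/(2c)$, and $P_c(0,t)=0$ for $t\le0$. □

Consider the following problem with $2n$ constraints, where all entries of $q$ and $b$ lie in $[-1/8,1/8]$:
$$\begin{aligned}\min\quad&x_n+\langle q,x\rangle\\ \text{s.t.}\quad&x_1\le\tfrac34+b_1,\qquad-x_n\le2+b_0,\\&x_i\pm\tfrac32x_{i-1}\le\tfrac34+b_i^\pm,\qquad i=2,\dots,n.\end{aligned}\tag{T}$$
Assumption 3.1(a) holds with $z=0$ and $\rho=1/2$. If $V(x)\le1/2$, then $|x_n|\le3$ and $\frac32|x_{i-1}|\le\frac{11}8+|x_i|$, so $\|x\|_\infty\le3$. Thus the assumption holds with $M=R=C\sqrt n$. For almost every $b$, all points are regular, because linearly dependent hyperplanes meet only when $b$ lies in a proper affine subspace.

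**Theorem 5.1** *Let $n$ be large enough, and let $(q,b)$ be such that all points are regular. For every linear estimate and every $0<c\le2^n$, no solution of* (T) *is a global minimizer of $w_c$.*

*On the other hand, if the entries of $(q,b)$ are independent and uniform on $[-1/8,1/8]$, then with probability at least $1-\vartheta$ the map $W_c$ is exact for all $c\ge Cn^{17}/\vartheta^4$.*

*Proof* Define $\bar x$ by iterating the perturbed tent map:
$$\bar x_1:=\tfrac34+b_1,\qquad\bar x_i:=\min_\pm\big\{\tfrac34+b_i^\pm\mp\tfrac32\bar x_{i-1}\big\}.$$
By induction, $|\bar x_i|\le7/8$. So $\bar x$ is feasible, and the $n$ constraints that define it are active. Their multipliers $y_1,\dots,y_n$, taken without sign restriction, solve
$$y_n=-1-q_n,\qquad y_i=-q_i\pm\tfrac32y_{i+1}\quad(i<n),$$
for suitable signs. Hence $|y_i|-\frac14\ge\frac32(|y_{i+1}|-\frac14)$, and $|y_1|\ge\frac58(\frac32)^{n-1}$.

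Multiplying $\nabla f+Jg^Ty=0$ by $\bar x$ gives $f(\bar x)+\sum_i\beta_iy_i=0$, where the $\beta_i\in[\frac58,\frac78]$ are the right-hand sides of those constraints. As $|f(\bar x)|\le n$, it follows that $\|y\|_1\le\frac{12}5\|y_-\|_1+\frac85n$. For large $n$,
$$\|y_-\|^2\ge\frac{\|y_-\|_1^2}n\ge\frac{(9/4)^n}{40n}>2^{n+1}n.$$
The optimal value $f^*$ satisfies $f(\bar x)-f^*\le4(1+n/8)\le n$. By Lemma 5.1, $w_c(\bar x)<f^*$ for $c\le2^n$, whereas $w_c=f^*$ at every solution.

The last statement is Theorem 4.1, with $\kappa=4$, $\Lambda\le Cn$ and $K\le Cn^4$. □

The large multipliers occur at a vertex that is not optimal. By the proof of Theorem 3.1, the optimal multipliers have $\ell_1$-norm at most $Cn$. So the nondifferentiable penalty $f+cV$ is already exact for $c>Cn$.

## 6 Local Minimizers of the Penalty

Problem (T) has an ill-conditioned basis. We now show that the gap also appears with a totally unimodular constraint matrix. Let $n$ be even, and consider the continuous knapsack problem
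$$\min\ -\langle\pi,x\rangle\quad\text{s.t.}\quad g_0(x):=\sum_ix_i-\beta\le0,\qquad g_i^\pm(x):=\pm x_i-u_i^\pm\le0,\tag{K}$$
where $\pi_i\in[1,3/2]$, $|u_i^\pm-1|\le1/8$ and $|\beta|\le1/8$. Assumption 3.1 holds with $z=(-\frac12,\dots,-\frac12)$, $\rho=3/8$ and $M=R=C\sqrt n$.

A sign vector $s$ determines a *corner* $v$ of the box, with $v_i=s_iu_i^{s_i}$. The corner is *balanced* if $\sum_is_i=0$. We call $g_i^{s_i}$ its *near* bounds and $g_i^{-s_i}$ its *far* bounds. Let
$$\delta:=\min\{1,\ \min_v|g_0(v)|\},$$
where $v$ ranges over all corners. We assume that $\delta>0$, which means that all points are regular.

To each constraint, attach the weight $d:=\zeta^2g^2+\zeta_2^2\alpha(x)$. The choice $\zeta_2=0$ gives the estimate (1), and $\zeta_2>0$ gives Lucidi's. Put
$$E_i:=d_i^++d_i^-+d_i^+d_i^-,\qquad\theta_i^\pm:=\frac{d_i^\mp}{E_i},\qquad\omega_i:=\frac{d_i^+d_i^-}{E_i},\qquad\Omega:=d_0+\sum_i\omega_i.$$

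**Lemma 6.1** *We have $\Omega>0$, $\omega_i\ge\frac13\min\{1,d_i^+,d_i^-\}$, and*
$$\lambda_0(x)=\frac1\Omega\sum_i\omega_i\pi_i\in[0,\tfrac32],\qquad\lambda_i^\pm(x)=\pm\theta_i^\pm(\pi_i-\lambda_0(x)).$$
*In particular, $\|\lambda(x)\|_\infty\le3/2$.*

*Proof* The bound on $\omega_i$ is immediate, and $\Omega=0$ would make $x$ a corner with $g_0(x)=0$. For fixed $\lambda_0$, the least squares problem splits into the minimization of
$$(\lambda_0-\pi_i+\lambda_i^+-\lambda_i^-)^2+d_i^+(\lambda_i^+)^2+d_i^-(\lambda_i^-)^2.$$
The stated $\lambda_i^\pm$ are the minimizers, and the minimum is $\omega_i(\pi_i-\lambda_0)^2$. It remains to minimize $d_0\lambda_0^2+\sum_i\omega_i(\pi_i-\lambda_0)^2$. □

At a feasible corner the estimate ignores the knapsack constraint. If the slack is small, it takes that constraint into account a short distance away. This abrupt change creates a well in $w_c$.

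**Theorem 6.1** *There is $r_0\in(0,1/2]$, depending only on $\zeta$ and $\zeta_2\ge0$, with the following property. Let $c\ge1$ and $r:=r_0/(cn)$. Every balanced corner $v$ with $-r\le g_0(v)<0$ lies within distance $r$ of a spurious local minimizer of $w_c$. Distinct corners give distinct minimizers.*

*Proof* Let $\psi(t):=\sum_i\big(s_i(t-\pi_i)\big)_+^2$. This function is convex, with $\psi(0)\ge n/2$ and $\psi(3/2)\le n/8$. Hence
$$\psi(0)-\psi(t)\ge nt/4\qquad\text{for }0\le t\le3/2.$$
At $v$, the near weights vanish. So $\lambda_0(v)=0$, and Lemma 6.1 gives $w_c(v)=f(v)-\psi(0)/(2c)$.

Now let $\|x-v\|\le r$. Then $|g_0(x)|\le2\sqrt n\,r$ and $\alpha(x)\le2nr^2$. Thus $d_0$ and the near weights are at most $Cnr^2$, while the far weights are at least $\zeta^2$. We bound the terms of $w_c(x)$ in three groups.

1. The objective satisfies $f(x)\ge f(v)-\frac32\sqrt n\,r$.
2. For $g_0$ and the near bounds, use $P_c(\lambda,g)\ge-\lambda_-^2/(2c)-|\lambda||g|$, which follows from convexity in $g$. Their total is at least $-\psi(\lambda_0(x))/(2c)-\frac92\sqrt n\,r$.
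3. The far multipliers are at most $Cnr^2$ in absolute value, and $P_c(\lambda,g)\ge-\lambda^2/(2c)$. Their total is at least $-Cn^3r^4/c$.

Altogether,
$$2c\,\big(w_c(x)-w_c(v)\big)\ge\frac n4\lambda_0(x)-Cr_0.\tag{6}$$

If $\|x-v\|=r$, then $\sum_i\omega_i\ge\frac13\min\{1,\zeta^2\}r^2$. Since $d_0\le Cnr^2$ and $\pi_i\ge1$, we get $\lambda_0(x)\ge1/(Cn)$. These constants do not depend on $r_0$. So, for small $r_0$, (6) shows that $w_c>w_c(v)$ on the boundary of the ball. The minimum over the ball is therefore attained at an interior point $\bar x$.

By (6) again, $\lambda_0(\bar x)<1$ if $r_0$ is small. Then $\lambda_i^-(\bar x)<0$ whenever $s_i=-1$, so $\bar x$ is not a KKT point. Finally, the balls around distinct corners are disjoint. □

We next prove an upper bound for the estimate (1), after one auxiliary result.

**Lemma 6.2** *If $\zeta_2=0$, then $\sigma(x)\ge\delta/(Cn)$ and $\|J\lambda(x)\|\le Cn^{3/2}/\delta$ for all $x$.*

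*Proof* Let $v$ be a corner nearest to $x$. Then $\omega_i\ge\frac13\min\{1,\zeta^2(x_i-v_i)^2\}$ and $\delta\le|g_0(x)|+\sqrt n\|x-v\|$. Hence $\Omega\ge\delta^2/(Cn)$.

For a vector $z=(z_0,z^+,z^-)$, let $Q:=\langle Nz,z\rangle$. The minimization in Lemma 6.1, with $\pi=0$, gives $Q\ge\Omega z_0^2$. The far weights are at least $(7\zeta/8)^2$, so the far part of $z$ has norm at most $C\sqrt Q$. Since $\sum_i(z_0+z_i^+-z_i^-)^2\le Q$, the near part has norm at most $C\sqrt Q+\sqrt n|z_0|$. Thus $\|z\|\le Cn\sqrt Q/\delta$, which is the first claim.

Differentiating $N\lambda=-Jg\nabla f$ gives $J\lambda=-2\zeta^2N^{-1}D\operatorname{diag}(\lambda)Jg$. As $\zeta^2D^2\preceq N$, we have $\|\zeta N^{-1}D\|\le1/\sigma$. The second claim follows from $\|\lambda\|_\infty\le3/2$ and $\|Jg\|=\sqrt{n+2}$. □

**Theorem 6.2** *Let $\zeta_2=0$, and let* (K) *be $\eta$-nondegenerate. If $c\ge Cn^{3/2}/\eta^2$, then $W_c$ is exact and $t_c\le0$ on $\mathbb R^n$. If $c\ge Cn^3/(\eta^2\delta)$, then $w_c$ is exact.*

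*Proof* In both cases $c\ge2\Lambda/\eta^2$, so Theorem 3.1 applies. We claim that
$$c\|a_c(x)\|\le Cn^{3/2}\eta^{-2}\|W_c(x)\|\qquad\text{for all }x.\tag{7}$$
If $\|W_c\|\le\eta$, this follows from (5). Otherwise, $\|W_c\|+M\le2M\|W_c\|/\eta$. Then (4) bounds $cV$ by $Cn\|W_c\|/\eta$ when $V>\rho$, and gives the same bound for $\|\hat\lambda\|_1$ when $V\le\rho$. Since
$$cV\le\|\hat\lambda\|_\infty+\tfrac32,\qquad c\|a_c\|_\infty\le\max\{cV,\tfrac32\},$$
we obtain (7).

For $c\ge Cn^{3/2}/\eta^2$, (7) gives $\|a_c\|\le\|W_c\|$, and so $t_c\le0$.

If $\nabla w_c(x)=0$, then (2), Lemma 6.2 and (7) give
$$\|W_c(x)\|\le\frac{Cn^3}{c\,\eta^2\delta}\|W_c(x)\|.$$
In the second range of $c$, this forces $W_c(x)=0$, so $x$ is a solution. Because $\lambda(\cdot)$ is bounded, $w_c$ is coercive and has a global minimizer. That minimizer is a solution, and $w_c$ takes the same value at all solutions. Hence $w_c$ is exact. □

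## 7 Choosing the Penalty Parameter

We now determine the threshold for random data. Start from (K) with $u_i^\pm=1$, $\beta=0$ and any $\pi\in[9/8,11/8]^n$. Add independent centered Gaussian variables of standard deviation $\tau$ to all of $\pi_i$, $u_i^\pm$ and $\beta$, where
$$\frac1n\le\tau\le\frac1{20\sqrt{\ln n}}.$$

**Theorem 7.1** *There is an absolute constant $k$ such that each of the following holds with probability tending to one as $n\to\infty$ through even values.*

(a) *For any given $c=c(n)\in[1,2^n/n^3]$, the penalty $w_c$ has at least $2^n/(cn^3)$ spurious local minimizers. Moreover, $w_c$ is exact for no $c$ in this interval. Both statements hold for the estimate* (1) *and for Lucidi's.*

(b) *For the estimate* (1)*, $W_c$ is exact and $t_c\le0$ on $\mathbb R^n$ for all $c\ge n^k$.*

(c) *For the estimate* (1)*, $w_c$ is exact for all $c\ge n^k2^n$.*

*Proof* With probability $1-o(1)$, all $3n+1$ perturbations are at most $1/8$ in absolute value, so the data lie in the ranges of Sect. 6. Also, $\delta>0$ almost surely.

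(a) Write $(u_i^++u_i^-)/2=1+\tau\xi_i/\sqrt2$. The $\xi_i$ are standard Gaussians, independent of $\beta$ and of the differences $u_i^+-u_i^-$. For a balanced corner with sign vector $s$,
$$g_0(v)=\tau\sqrt{n/2}\,(Z_s-y),\qquad Z_s:=\langle s,\xi\rangle/\sqrt n.$$
Here $y$ does not depend on $s$, is independent of $\xi$, and is centered Gaussian with variance $1+2/n$. We condition on a value with $|y|\le\sqrt{\ln n}$, which has probability $1-o(1)$.

Let $X$ be the number of corners to which Theorem 6.1 applies. It counts the balanced $s$ with $Z_s\in I:=[y-\Delta,y)$, where
$$\frac{r_0}{cn^{3/2}}\le\Delta:=\frac r{\tau\sqrt{n/2}}\le\frac1{\sqrt n}.$$
For large $n$, the probability $p_1:=\mathbb P(Z_s\in I)$ is at least $\Delta/(3\sqrt n)$. There are at least $2^n/(2\sqrt n)$ balanced vectors. Hence
$$\mathbb EX\ge\frac{r_0\sqrt n}6\cdot\frac{2^n}{cn^3}\longrightarrow\infty.$$

The correlation of $Z_s$ and $Z_{s'}$ is $\varrho:=\langle s,s'\rangle/n$. To bound $\mathbb EX^2$, we distinguish three kinds of pairs.

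1. If $|\varrho|\le n^{-1/3}$, the ratio of the joint density at $(z,z')\in I^2$ to the product of the marginals is at most
$$(1-\varrho^2)^{-1/2}\exp\big(|\varrho zz'|/(1-\varrho^2)\big)=1+o(1).$$
These pairs contribute at most $(1+o(1))(\mathbb EX)^2$.
2. If $n^{-1/3}<|\varrho|<1$, then $|\varrho|\le1-2/n$ and the joint density is at most $\sqrt n$. So the joint probability is at most $9n^{3/2}p_1^2$. By Hoeffding's inequality, these pairs form a fraction at most $4\sqrt n\exp(-n^{1/3}/2)$ of all balanced pairs. They contribute $o((\mathbb EX)^2)$.
3. The pairs with $s'=\pm s$ contribute at most $2\,\mathbb EX$.

By Chebyshev's inequality, $X\ge\mathbb EX/2\ge2^n/(cn^3)$ with probability $1-o(1)$. This proves the first statement. A corner counted for $c=2^n/n^3$ satisfies the hypothesis of Theorem 6.1 for every smaller $c\ge1$, which proves the second.

(b) Theorem 4.1 applies with $\kappa=n$ and $K\le Cn^{11/2}$. So the problem is $\eta$-nondegenerate for $\eta=n^{-12}$, with probability $1-o(1)$. Apply Theorem 6.2.

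(c) For every corner, $g_0(v)$ is Gaussian with standard deviation at least $n^{-1/2}$. A union bound gives $\delta\ge2^{-n}/n$ with probability at least $1-n^{-1/2}$. Apply Theorem 6.2 again. The value $k=29$ suffices for both (b) and (c). □

Algorithm 7.1 of [1] multiplies $c$ by a fixed factor only when $t_c>0$. By (b), if it starts from a polynomially bounded parameter, the parameter stays polynomially bounded. By (a), at such a value its merit function has exponentially many spurious local minimizers. Once $c\ge n^k$, each of them passes both the stopping test and the test on $t_c$.

The wells around these points are narrow, and we do not claim that typical runs end in them. The implementation in [1] also has a second update rule, which we have not analyzed.

Finally, no efficient test can recognize a sufficient parameter for $w_c$, unless P = NP.

**Corollary 7.1** *For the estimate* (1) *with $\zeta$ fixed, it is coNP-hard to decide whether $w_c$ is exact, given a rational $c\ge1$ and a rational instance of* (K) *in which all points are regular.*

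*Proof* Let $k_1,\dots,k_n$ be positive integers with sum $T$, where $n$ is even. It is NP-complete to decide whether some sign vector satisfies $\sum_is_i=\sum_is_ik_i=0$ [17, Problem SP12]. Put $\pi_i:=1$, $u_i^\pm:=1+k_i/(8T)$ and $c:=C_1n^4T^2$, where $C_1$ is a large fixed integer. Choose a rational $\beta$ of polynomial length with
$$0<\beta\le\min\{r_0/(cn),\ 1/(16T)\}.$$
For each corner,
$$g_0(v)+\beta=\sum_is_i+\frac1{8T}\sum_is_ik_i.$$
This is zero if $s$ solves the partition problem, and has absolute value at least $1/(8T)$ otherwise. In particular, $\delta>0$.

If a partition exists, then $w_c$ is not exact, by Theorem 6.1. If none exists, then $\delta\ge1/(16T)$. By Lemma 6.2, the problem is $\eta$-nondegenerate with $\eta^2=\delta/(Cn)$. Theorem 6.2 then shows that $w_c$ is exact. □

## 8 Conclusion

Deleting the second-order terms from $\nabla w_c$ was motivated by the cost of higher derivatives. For convex programs with regular solutions, it also never raises the exactness threshold, and it can lower the threshold from exponential to polynomial. A parameter that is adequate for the Gauss–Newton system may therefore be far too small for its merit function.

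Our upper bounds require convexity, and their exponents have not been optimized. The lower bounds concern two families of linear programs. They do not cover sign-constrained estimates, or exact augmented Lagrangians that rescale the parameter by the size of the multipliers [18]. We have run no numerical experiments. A natural next step is a globalization of the Newton method for $W_c$ that does not use $w_c$ and so keeps the polynomial parameter.
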